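# Asymmetric Valleys: The Exact Threshold and the Size of the Averaging Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang and Yuan (2019) proved that averaging SGD iterates in an asymmetric valley creates a bias towards the flat side. Their theorem requires a large slope ratio $c$, noise no larger than the flat slope, and a bound relating the extreme slopes. We remove these restrictions. For every level of bounded noise, we find the exact value of $c$ above which the trajectory average must be biased to the flat side. It is $2$ for small noise and $7/2$ at the largest noise level previously allowed. We also determine the worst-case size of the bias, up to a factor that tends to one as $c$ grows. For unbounded noise, a second threshold appears: when the noise is large, the sign of the bias is decided by comparing $c$ with the ratio of the noise levels on the two sides. Finally, we turn these bounds into a generalization guarantee for averaged SGD in any dimension, under a random shift with arbitrary distribution.

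## 1 Introduction

Near a solution found by stochastic gradient descent (SGD), the loss of a deep network often rises steeply on one side of a direction and slowly on the other. He, Huang and Yuan (2019), hereafter HHY, called such minima *asymmetric valleys* and used them to explain the success of weight averaging (Izmailov et al., 2018). Their explanation has two steps. A bias towards the flat side improves generalization (their Theorem 1), and averaging produces such a bias (their Theorem 2).

The second step concerns a one dimensional loss with slopes in $[b,a]$ on the flat side and in $[-B,-A]$ on the sharp side, where $A=ca$. The step size is $\eta$ and the noise is bounded by $\nu$. HHY assume that $c$ is a large constant, that $\nu\le a$, and that $(B+\nu)/b<e^{c/3}/6$. They conclude that the average over one round of oscillation has expectation above some $c_0>0$. For vanishing noise, their constant is
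$$c_0=\frac{\eta b(A-a)^2}{2aB}\le \frac{\eta A}{2}\cdot\frac ba\cdot\frac AB .$$

Three questions remain. (1) How asymmetric must the valley be? (2) How large is the bias? (3) What happens when the noise dominates the gradient?

For the first question, we give the exact threshold for the trajectory average at every noise level (Theorem 2). No relation between $B$ and $b$ is needed.

For the second, we give asymptotically matching upper and lower bounds (Theorem 3). For large $c$ the worst-case bias is
$$(1+o(1))\,\eta A\,\frac{\sqrt b}{\sqrt a+\sqrt b}.$$
To leading order, this exceeds $c_0$ by a factor of at least $(B/A)\sqrt{a/b}$. The same optimal constant holds for the one-round average studied by HHY (Theorem 4).

For the third, we show that unbounded noise with a finite fourth moment can create the bias by itself (Theorem 5). If the noise is large and has equal variance on both sides, every $c>1$ suffices, even in a valley with a rounded bottom.

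We also sharpen the first step of HHY (Theorem 1) and join the two steps into one guarantee (Theorem 6). The paper is theoretical, and all proofs are in the appendices.

## 2 Related Work

**Asymmetric valleys and averaging.** The model, the decomposition into rounds and the formal shift assumption are due to HHY. The shift picture goes back to Keskar et al. (2017). Li et al. (2024) study which directions are asymmetric. Nitanda et al. (2023), building on Kleinberg et al. (2018), show that averaged SGD approximately optimizes a smoothed objective. We know of no earlier work that identifies the threshold or the worst-case bias in the model of HHY.

**Bias of constant step size SGD.** Dieuleveut et al. (2020) expand the bias in the step size for smooth, strongly convex losses. Zhang et al. (2024) and Zhang and Xie (2026) treat nonsmooth contractive recursions. Our bounds hold for every step size, and the gradient may be discontinuous and non-monotone.

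**Switching walks and drift bounds.** With one slope and one noise law on each side, SGD is the oscillating random walk of Kemperman (1974). Its stationary law was found by Borovkov (1981); see also Vysotsky (2024). Those formulas do not cover varying slopes or history-dependent noise. We use the classical drift method instead (Kingman, 1962; Hajek, 1982; Glynn and Zeevi, 2008). Our contribution lies in the choice of test functions and in the matching examples.

## 3 Asymmetric Valleys

**Preliminaries.** Let $\hat L$ and $L$ be the empirical and population losses on $\mathbb R^d$, with the empirical minimizer at the origin. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Fix constants $0<b\le a<A\le B$ and $\zeta\ge0$, and let $c=A/a$. In the notation of HHY, $(a,b,A,B)=(a_+,b_+,-a_-,-b_-)$.

A position $w$ and a slope $g$ form an *admissible pair* if
$$-B\le g\le a,\qquad g\ge b\ \text{ when } w\ge\zeta,\qquad g\le -A\ \text{ when } w<-\zeta .$$

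**Definition 1 (Asymmetric direction).** A unit vector $u$ is asymmetric if $\hat L$ is Lipschitz on lines parallel to $u$ and $(\langle x,u\rangle,\partial_u\hat L(x))$ is admissible for every $x$. At a kink, $\partial_u\hat L$ is the value used by SGD.

These slope bounds are global, as in Theorem 2 of HHY, which has $\zeta=0$. The next definition describes SGD projected onto such a direction.

**Definition 2 (Valley process).** Let $(\mathcal F_t)$ be a filtration and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. A valley process is a real sequence
$$w_{t+1}=w_t-\eta(g_t+\omega_t)$$
with deterministic $w_0$, where $(w_t,g_t)$ is $\mathcal F_t$-measurable and admissible, $\mathbb E_t\omega_t=0$, and $\mathbb E_t\omega_t^4\le\kappa^4$.

Let $\bar w_T=\frac1T\sum_{t<T}w_t$. The process has *bias at least $m$* if
$$\liminf_{T\to\infty}\bar w_T\ge m\ \text{ a.s.}\qquad\text{and}\qquad \mathbb E(m-\bar w_T)^+\le C/\sqrt T\ \text{ for all }T\ge1 .$$
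*Bias at most $m$* is defined symmetrically. Throughout, $C$ depends only on the scalar parameters of the model and on $w_0$.

## 4 Bias and Generalization

We first quantify what a given bias is worth. We hold $\hat L$ fixed and regard $L$ as a randomly shifted copy of it.

**Assumption 1 (Random shift).** There are a random vector $\delta$ and a random constant $Z$ such that $|L(x)-\hat L(x+\delta)-Z|\le\xi$ at the points $x$ being compared.

The law of $\delta$ is arbitrary. Let $u_1,\dots,u_k$ be orthonormal asymmetric directions with parameters $(a_i,b_i,A_i,B_i,\zeta)$, and write $x^i=\langle x,u_i\rangle$.

**Theorem 1 (The value of a bias).** *Suppose Assumption 1 holds. If $w^i=0$ and $l_i\ge0$ for all $i\le k$, then*
$$\mathbb E\Big[L(w)-L\Big(w+\sum_i l_iu_i\Big)\Big]\ \ge\ \sum_i a_iG_i(l_i)-2\xi,$$
*where $G_i(l)=(c_i+1)\,\mathbb E\min\{l,(-\delta^i-\zeta)^+\}-l$. For $\zeta=0$ and $(l_i)\ne0$, equality can occur for every law of $\delta$.*

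**Remark on Theorem 1.** Suppose $\delta^i=\pm\bar\delta_i$ with equal probability and $l_i\le\bar\delta_i-\zeta$, as in the proof of HHY. Then $G_i(l_i)=(c_i-1)l_i/2$, and we recover their bound with $2\xi$ in place of $2k\xi$. The tradeoff expressed by $G_i$ is that of the classical newsvendor problem.

## 5 How Much Bias Averaging Generates

### 5.1 One dimensional case

We begin with $\zeta=0$ and $|\omega_t|\le\nu$, for any $\nu\ge0$. Define
$$D=\max\{a,\ \nu+\min(a,\nu)\},\qquad F(x)=\sum_{j\ge0}(x-ja)^+,\qquad c_*=\frac{D+F^{-1}(D)}{a}.$$
Here $D$ bounds the mean depth at which SGD enters the sharp side. The value $F(x)$ is the sum of the positive iterates in the fastest noiseless descent from $x$. The threshold $c_*$ is the ratio at which the rebound pays for the entry, that is, $F(A-D)=D$.

**Theorem 2 (Exact threshold).** *Let $\zeta=0$ and $|\omega_t|\le\nu$.*

*(a) If $c>c_*$, then for all $b$ and $B$, every valley process has bias at least $\eta\lambda$, where $\lambda$ is the unique positive solution of*
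$$F(A-D-\lambda)=D+2\lambda+\frac{\lambda^2+2\nu\lambda}{2b}.\tag{1}$$

*(b) If $c\le c_*$, then for some $b$ and $B$ there is a valley process whose average converges almost surely to a nonpositive limit. The limit is negative if $c<c_*$. The process is SGD on a fixed loss, and its noise law depends only on the current point.*

**Remark on Theorem 2.** In terms of $s=\nu/a$,
$$c_*=\begin{cases}2,&0\le s\le 1/2,\\ 3s+1/2,&1/2\le s\le1,\\ s+\sqrt{2s}+O(1),&s\to\infty.\end{cases}$$
Thus $c>7/2$ suffices throughout the range $\nu\le a$ of HHY, and no smaller constant does. Since $c_*$ is continuous in $\nu$, the examples with $c<c_*$ also exist under their strict bound $|\omega_t|<\nu$.

We next show that $\lambda$ is essentially optimal. Fix $a,b,A,\nu$. Let $\lambda_{\rm opt}$ be the infimum of $\liminf_T\mathbb E\bar w_T/\eta$ over all $B$ and all valley processes with $\zeta=0$ and $|\omega_t|\le\nu$. For $x>0$, define $\rho(x)\in(0,x)$ and $\theta$ by
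$$\frac{(x-\rho)^2}{a}=\frac{\rho^2+2\nu\rho}{b},\qquad\qquad \theta=\frac{\sqrt b}{\sqrt a+\sqrt b}.$$

**Theorem 3 (Size of the bias).** *If $A>3D$, then*
$$\rho(A-3D)\le\lambda\le\lambda_{\rm opt}\le\rho(A+2a)\le\Big(\frac{A+2a}{A-3D}\Big)^2\rho(A-3D).$$
*The upper bound on $\lambda_{\rm opt}$ comes from a convex loss. Moreover, $\theta x-\nu\le\rho(x)\le\theta x$.*

Hence $\lambda/\lambda_{\rm opt}\to1$ as $A/(a+\nu)\to\infty$, uniformly in $b$. The extremal trajectory descends quickly while above its average and slowly while below it.

HHY state their theorem for a single *round*. A round starts at a nonnegative iterate whose predecessor is negative, and ends just before the next such iterate. As in their proof, we consider rounds preceded by an earlier visit to the flat side.

**Theorem 4 (One round).** *Let $\zeta=0$, $|\omega_t|\le\nu$ and $c>2+3\nu/a$. The mean $R$ of the iterates in a round satisfies*
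$$\frac{\mathbb E R}{\eta}\ge\max\left\{\frac{b(A-2a-3\nu)}{A-\nu+b},\ \ \theta(A-\nu)-a-\nu-2\nu\sqrt{\frac{A-\nu}{b}}\right\}>0 .$$
*The leading term $\theta A$ is optimal as $A\to\infty$.*

For $\nu\le a$, this gives the conclusion of HHY for every $c>5$, with no condition on $B/b$. They divide by one less than the number of iterates, which only increases $R$ here.

The counterexamples in Theorem 2 have no noise on most of the flat side. A lower bound on the variance changes the answer, and lets us allow both $\zeta>0$ and unbounded noise. Given $\sigma_+,\sigma_-\ge0$, put
$$\Gamma=\frac{c^2\sigma_+^2-\sigma_-^2}{2c(c+1)a},\qquad e(x)=\frac x2\Big(1+\frac\kappa x\Big)^{4/3}.$$

**Theorem 5 (Noise generates a bias).**

*(a) Suppose a valley process has $\mathbb E_t\omega_t^2\ge\sigma_+^2$ when $w_t\ge-\zeta$, and $\mathbb E_t\omega_t^2\le\sigma_-^2$ when $w_t<-\zeta$. If $\Gamma\ge e(a)$, its bias is at least $\eta(\Gamma-e(a))-\zeta$.*

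*(b) Suppose $\zeta=0$, the slopes on the two sides are exactly $a$ and $-A$, and the conditional variances are exactly $\sigma_+^2$ and $\sigma_-^2$. Then, whatever the value of $\Gamma$, the bias is at least $\eta(\Gamma-e(a))$ and at most $\eta(\Gamma+e(A))$.*

**Remark on Theorem 5.** Multiply $\sigma_+,\sigma_-,\kappa$ by a large factor $s$. Then $\Gamma$ scales as $s^2$, while the errors are $O(s^{4/3})$. For large noise, the bias is therefore positive whenever $c>\sigma_-/\sigma_+$. By (b), it can be negative whenever $c<\sigma_-/\sigma_+$, and the leading term $\Gamma$ cannot be improved. For Gaussian noise of variance $\sigma^2$, we have $\Gamma=\frac{\sigma^2}{2a}(1-\frac1c)$, which is positive for every $c>1$.

### 5.2 High dimensional case

Consider SGD on $\hat L$ in $\mathbb R^d$ from a deterministic starting point. Suppose its noise has conditional mean zero, and conditional fourth moment at most $\kappa_i^4$ along $u_i$. Following HHY, we project onto each $u_i$. Each projection is a valley process, because Definition 2 allows arbitrary dependence on the other coordinates. In particular, the loss need not be separable or convex.

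Too much bias can hurt, so we also need an upper bound. Appendix F shows that the bias along $u_i$ is at most
$$\Lambda_i=\zeta+\eta\Big(B_i+\frac{b_i^2+\kappa_i^2}{2b_i}\Big).$$
Let $P$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$.

**Theorem 6 (Averaging improves generalization).** *Suppose the bias along each $u_i$ is at least $m_i>0$, as supplied by Theorem 2 or Theorem 5. Suppose Assumption 1 holds with $\delta$ independent of the SGD trajectory, and that $q_i=\Pr(\delta^i\le-\zeta-\Lambda_i)>1/(c_i+1)$. Then*
$$\mathbb E\big[L(P\bar w_T)-L(\bar w_T)\big]\ge\sum_{i=1}^k a_i\big((c_i+1)q_i-1\big)m_i-2\xi-\frac{Ck}{\sqrt T},$$
*where $C$ does not depend on $d$.*

The point $P\bar w_T$ is the average with its asymmetric coordinates reset to those of the empirical minimizer. For $k=d$ it is the minimizer itself.

## 6 Conclusion

Under worst-case bounded noise, averaging is guaranteed to favor the flat side exactly when $c>c_*$, and for large $c$ the guaranteed bias is asymptotic to $\eta\theta A$. Under large noise with known variances, the threshold is $\sigma_-/\sigma_+$. The generalization statements still rest on the shift assumption, which we do not derive from a sampling model. The exact threshold for the one-round average also remains open.

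## A Proof of Theorem 1

Move from $w+\delta$ to $w+\delta+\sum_il_iu_i$ one direction at a time. During move $i$, the $i$-th coordinate runs over $[\delta^i,\delta^i+l_i]$. The slope is at most $-A_i$ on a part of length $\min\{l_i,(-\delta^i-\zeta)^+\}$, and at most $a_i$ on the rest. Integrating and taking expectations gives
$$\mathbb E\Big[\hat L(w+\delta)-\hat L\Big(w+\delta+\sum_il_iu_i\Big)\Big]\ge\sum_ia_iG_i(l_i).\tag{2}$$
Now apply Assumption 1 at the two endpoints only.

For equality, take $\hat L(x)=\sum_i\max\{a_ix^i,-A_ix^i\}$. Let $L(x)-\hat L(x+\delta)$ equal $-\xi$ at $w$ and $\xi$ at the other endpoint. ∎

## B Proof of Theorem 2

In all one dimensional arguments we take $\eta=1$, by dividing $w_t$ and $\zeta$ by $\eta$. We first record the form of the drift method that we need.

**Lemma 7.** *Let $(w_t)$ be a valley process and $\varepsilon\in\{1,-1\}$. Let $h$ satisfy $|h(x+y)-h(x)|\le C(1+|x|)(1+y^2)$. Suppose that for some constant $t_0$ and all $t\ge t_0$,*
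$$\mathbb E_th(w_{t+1})\ge h(w_t)+\varepsilon(m-w_t).$$
*Then the bias is at least $m$ if $\varepsilon=1$, and at most $m$ if $\varepsilon=-1$.*

*Proof.* Admissibility gives $g_tw_t^3\ge b|w_t|^3-C$. Expanding the fourth power,
$$\mathbb E_tw_{t+1}^4\le w_t^4-4g_tw_t^3+C(1+w_t^2)\le w_t^4-b|w_t|^3+C.$$
Therefore
$$\mathbb Ew_T^4+b\sum_{t<T}\mathbb E|w_t|^3\le CT.\tag{3}$$
The martingale differences $d_t=h(w_{t+1})-\mathbb E_th(w_{t+1})$ satisfy $\mathbb Ed_t^2\le C(1+\mathbb Ew_t^2)$, so $\sum_{t<T}\mathbb Ed_t^2\le CT$. Summing the hypothesis gives
$$\sum_{t=t_0}^{T-1}\varepsilon(m-w_t)\le h(w_T)-h(w_{t_0})-\sum_{t=t_0}^{T-1}d_t.\tag{4}$$
Since $|h(x)|\le C(1+x^2)$, the right side has $L^1$ norm at most $C\sqrt T$.

Summation by parts gives $\sum_{t\ge1}\mathbb Ed_t^2/t^2<\infty$ and, using (3), $\sum_{t\ge1}\mathbb E|w_t|^3/t^{3/2}<\infty$. The first bound and the martingale strong law give $\sum_{t<T}d_t=o(T)$ almost surely. The second gives $w_T^2=o(T)$ almost surely. So the right side of (4) is also $o(T)$ almost surely. The omitted first $t_0$ terms form a fixed integrable variable, and both claims follow. ∎

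Every $h$ below has at most one jump and a piecewise derivative of linear growth, so it satisfies the growth condition.

**Proof of part (a).** The function $F$ is convex and nondecreasing, vanishes on $(-\infty,0]$, and satisfies $F(x)=x+F(x-a)$ for $x\ge0$. The condition $c>c_*$ says that $F(A-D)>D$. Hence (1) has a unique positive root, by continuity and monotonicity.

*The test function.* Put
$$K=\frac{\lambda^2}{2b}+\frac{\lambda(b+\nu)}b,\qquad \psi(x)=x-\lambda+F(x+A-\lambda).$$
Equation (1) says that $\psi(-D)=K$. Let $s>0$ be a subgradient of the convex function $\psi$ at $-D$. Define
$$h_0(x)=\begin{cases}K,&x<0,\\ (\lambda-x)^2/(2b),&0\le x<\lambda,\\ F(x-\lambda),&x\ge\lambda,\end{cases}\qquad h(x)=h_0(x)+s(x+D)\mathbf 1_{\{x<0\}}.$$
Then $h\le\psi$ on $(-\infty,0)$, and $h_0(x)\ge F(x-\lambda)$ for all $x$.

*The overshoot.* We have $A>D\ge\nu$. If $w_t\ge-a-\nu$, then $w_t-g_t\ge-a$ on either side of the origin, and so $w_{t+1}\ge-a-\nu$. Below $-a-\nu$, each step increases $w_t$ by at least $A-\nu>0$. Hence $w_t-g_t\ge-a$ for all $t$ beyond a deterministic $t_0$.

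Fix such a $t$, and write $w=w_t$, $X=w_{t+1}$ and $\bar X=\mathbb E_tX=w-g_t$. We claim that
$$\mathbb E_t\big[(X+D)\mathbf 1_{\{X<0\}}\big]\ge0.$$
If $\bar X<-\nu$, then $X<0$ surely, and the expectation equals $\bar X+D\ge0$. Otherwise $\bar X\ge-\min(a,\nu)$, so $X\ge-D$ surely. This proves the claim. Together with Jensen's inequality, it gives
$$\mathbb E_th(X)\ge\mathbb E_th_0(X)\ge F(\bar X-\lambda).\tag{5}$$

*The drift.* We verify $\mathbb E_th(X)\ge h(w)+\lambda-w$ in three cases.

1. Suppose $w\ge\lambda$. By (5),
$$\mathbb E_th(X)\ge F(w-a-\lambda)=h(w)+\lambda-w.$$

2. Suppose $w<0$. By (5),
$$\mathbb E_th(X)\ge F(w+A-\lambda)=\psi(w)+\lambda-w\ge h(w)+\lambda-w.$$

3. Suppose $0\le w<\lambda$. Let $\ell(x)=h(w)-(\lambda-w)(x-w)/b$. This decreasing line is tangent at $w$ to the convex function $((\lambda-x)^+)^2/(2b)$, so $\ell\le h_0$ on $[0,\infty)$. Put $Y=w-b-\omega_t\ge X$. If $X\ge0$, then $h_0(X)\ge\ell(X)\ge\ell(Y)$. If $X<0$, then $h_0(X)=K\ge\ell(w-b-\nu)\ge\ell(Y)$. By the first inequality in (5),
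$$\mathbb E_th(X)\ge\mathbb E_t\ell(Y)=\ell(w-b)=h(w)+\lambda-w.$$

Lemma 7 completes the proof. ∎

**A holding rule.** Our examples have noise only at the origin. Let the slope there be $g>0$, and suppose that either $\nu'=0$ or $g\le\nu'=\nu$. Let the noise equal $\nu'$ with probability $g/(g+\nu')$, and $-g$ otherwise. It has mean zero and is bounded by $\nu$. The iterate spends a geometric number of steps at $0$, with mean $1+\nu'/g$, and then moves to $-(g+\nu')$.

**Proof of part (b).** Take $(g,\nu')=(a,0)$ if $\nu\le a/2$, and $(g,\nu')=(\min(a,\nu),\nu)$ otherwise. In both cases $g+\nu'=D$.

Choose $A'\in[A,ac_*]$ with $A'>D$, and with $A'<ac_*$ if $c<c_*$. Write $A'-D=r+na$, where $r\in(0,a]$ and $n\ge0$ is an integer. Set $B=A'$ and $b=\min(r,g)$.

Let the slope be $-A'$ on $(-\infty,0)$. On $[0,\infty)$, take any continuous slope with values in $[b,a]$ that equals $g$ at $0$, equals $r$ at $r$, and equals $a$ at $r+a,\dots,r+na$. With the holding rule, SGD started at $-D$ repeats the cycle
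$$-D\to r+na\to\cdots\to r\to0\to\cdots\to0\to-D .$$
The cycle lengths are i.i.d. with finite mean. The iterates in each cycle sum to $F(A'-D)-D$, which is nonpositive, and negative if $c<c_*$. The strong law of large numbers gives the claim. ∎

## C Proof of Theorem 3

Comparing the sum defining $F$ with an integral gives
$$\frac{x^2}{2a}\le F(x)\le\frac{(x+a)^2}{2a}\qquad(x\ge0).\tag{6}$$
Since $F^{-1}(D)\le D$, the hypothesis $A>3D$ implies $c>c_*$. Theorem 2 then gives $\lambda\le\lambda_{\rm opt}$.

**Lower bound.** Let $\mu=\rho(A-3D)$ and $v=A-3D-\mu$. Then $v^2/a=(\mu^2+2\nu\mu)/b$, so $v\ge\mu$. By (6) and $D\ge a$,
$$F(A-D-\mu)\ge\frac{(v+2D)^2}{2a}\ge\frac{v^2}{2a}+2v+2D\ge\frac{\mu^2+2\nu\mu}{2b}+2\mu+D.$$
Comparing with (1) gives $\lambda\ge\mu$.

**Upper bound.** Now let $\mu=\rho(A+2a)$ and $p=\lfloor\mu/b\rfloor$. Put $\nu'=\nu$ if $\nu\ge b$ and $\nu'=0$ otherwise, and let $y=b+\nu'$. Let $n\ge0$ be the least integer with $A':=y+pb+na\ge A$.

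Take the convex loss with slope $-A'$ on $(-\infty,0)$, slope $b$ on $[0,pb+a/2)$, and slope $a$ beyond. Use the holding rule with parameters $(b,\nu')$. SGD started at $-y$ repeats the cycle
$$-y\to pb+na\to\cdots\to pb\to(p-1)b\to\cdots\to0\to\cdots\to0\to-y.$$
The expected sum of $w_t-\mu$ over one cycle is
$$\sum_{j=1}^n(pb+ja-\mu)-\sum_{j=0}^p(\mu-jb)-\frac{\mu\nu'}b-\mu-y.\tag{7}$$
If $n\ge1$, minimality gives $pb+na<A+a$. So in all cases the first sum is at most $F(A+a-\mu)\le(A+2a-\mu)^2/(2a)$. The second sum is at least $\mu^2/(2b)$, by (6) with $b$ in place of $a$. Also $\nu'+b\ge\nu$. Hence (7) is at most
$$\frac{(A+2a-\mu)^2}{2a}-\frac{\mu^2+2\nu\mu}{2b}=0.$$
By the strong law over cycles, $\bar w_T$ converges almost surely to a constant at most $\mu$. The iterates are bounded, so the expectations converge as well. Thus $\lambda_{\rm opt}\le\mu$.

**Properties of $\rho$.** The function $\rho$ is the inverse of the increasing function $\chi(r)=r+\sqrt{a(r^2+2\nu r)/b}$. For $t\ge1$ we have $\chi(t^2r)\ge t\chi(r)$, so $\rho(tx)\le t^2\rho(x)$. This gives the last inequality in the chain. Finally,
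$$r/\theta\le\chi(r)\le r/\theta+\nu\sqrt{a/b},$$
and $\theta\sqrt{a/b}\le1$, so $\theta x-\nu\le\rho(x)\le\theta x$. ∎

## D Proof of Theorem 4

Condition on the past at the start of the round, and relabel its first iterate as $w_0$. Since $A>\nu$, every iterate after a visit to the flat side is at least $-a-\nu$, as in Appendix B. A step from $[-a-\nu,0)$ lands at or above $A-a-2\nu>0$. Thus the round is $w_0,\dots,w_\tau$, where $\tau$ is the first time the iterate is negative, and
$$y:=w_0+a+\nu\ge A-\nu.$$
Optional stopping gives $b\,\mathbb E(\tau\wedge n)\le w_0-\mathbb Ew_{\tau\wedge n}\le y$. Hence $\mathbb E\tau\le y/b$.

**First bound.** The iterates in the round sum to at least $w_0+w_\tau\ge y-2a-2\nu>0$. By Jensen's inequality,
$$\mathbb ER\ge\frac{b(y-2a-2\nu)}{y+b}.$$
The right side increases with $y$, which gives the first bound.

**Second bound.** Let $N_j=-\sum_{i<j}\omega_i$ and $v_j=w_j-N_j$. Up to time $\tau$, the sequence $v_j$ decreases by steps in $[b,a]$. Let $v(\cdot)$ be its linear interpolation, and put $\Delta=v_0-v_\tau$ and $z=\theta v_0+(1-\theta)v_\tau$. Using speed at most $a$ above level $z$ and at least $b$ below it,
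$$\int_0^\tau(v(t)-z)\,dt\ge\frac{(1-\theta)^2\Delta^2}{2a}-\frac{\theta^2\Delta^2}{2b}=0.$$
The sum $\sum_{j=0}^\tau(v_j-z)$ equals this integral plus $(v_0+v_\tau)/2-z$. The added term is nonnegative because $\theta\le1/2$. Therefore
$$R\ge\theta w_0+(1-\theta)(w_\tau-N_\tau)-\max_{j\le\tau}|N_j|.$$
We have $\mathbb EN_\tau=0$, and Doob's inequality gives $\mathbb E\max_{j\le\tau}|N_j|\le2\nu\sqrt{\mathbb E\tau}$. It follows that
$$\mathbb ER\ge\theta y-2\nu\sqrt{y/b}-a-\nu.$$
If this expression is positive at $y=A-\nu$, it is increasing from that point on, and the second bound follows. Otherwise the second bound follows from the first.

**Optimality.** The cycle of Appendix C built with $\nu=0$ is allowed at every noise level. Each of its rounds has mean at most $\theta(A+2a)$. ∎

## E Proof of Theorem 5

**Part (a).** Put
$$Q=a+\kappa,\qquad M=\tfrac23(Q^4/a)^{1/3},\qquad\gamma=\frac1{2a}+\frac1{2A},$$
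$$S_+=\frac{a^2+\sigma_+^2}{2a}-\gamma a^{2/3}Q^{4/3},\qquad S_-=\frac{A^2+\sigma_-^2}{2A},\qquad\beta=\frac{S_++S_-}{a+A}.$$
Direct substitution gives
$$\mu:=S_+-a\beta=A\beta-S_-=\frac{AS_+-aS_-}{a+A}=\Gamma-e(a).$$
Since $\mu\ge0$, we have $\beta=(\mu+S_-)/A>0$. Hence
$$H(x)=\frac{(x^+)^2}{2a}-\frac{(x^-)^2}{2A}+\beta x+\gamma Mx^+$$
is increasing. Write $x=w_t+\zeta$ and $X=w_{t+1}+\zeta$. We show that
$$\mathbb E_tH(X)\ge H(x)+\mu-x.\tag{8}$$

*Case $x\ge0$.* Here $X\ge Y:=x-a-\omega_t$, and
$$H(Y)=\frac{Y^2}{2a}+(\beta+\gamma M)Y-\gamma\big((Y^-)^2-MY^-\big).$$
For $y\ge0$, the AM–GM inequality gives $y\le \frac M2+\frac M2+\frac{4y^3}{27M^2}$, so $y^2-My\le\frac{4y^4}{27M^2}$. Also $Y^-\le a+|\omega_t|$, so $\mathbb E_t(Y^-)^4\le Q^4$. Therefore
$$\mathbb E_tH(Y)\ge H(x)-x+\frac{a^2+\sigma_+^2}{2a}-a\beta-\gamma\Big(aM+\frac{4Q^4}{27M^2}\Big).$$
The last bracket equals $a^{2/3}Q^{4/3}$. The right side is thus $H(x)-x+S_+-a\beta$, which proves (8).

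*Case $x<0$.* Here $X\ge Y:=x+A-\omega_t$. For every real $y$ we have $H(y)\ge-y^2/(2A)+\beta y$, with equality for $y\le0$. Thus
$$\mathbb E_tH(Y)\ge-\frac{(x+A)^2+\sigma_-^2}{2A}+\beta(x+A)=H(x)-x+A\beta-S_- .$$
This again proves (8). Lemma 7, with $h(w)=H(w+\zeta)$ and $m=\mu-\zeta$, gives part (a).

**Part (b).** With exact slopes, $X=Y$ in both cases. Monotonicity of $H$ is then unnecessary, so the lower bound holds for either sign of $\mu$.

Neither calculation uses $A>a$, and the second calculation is also valid at $x=0$. We may therefore apply them to $-w_t$, exchanging $(a,\sigma_+)$ with $(A,\sigma_-)$ and assigning the origin to the second case. This exchange turns $\Gamma-e(a)$ into $-\Gamma-e(A)$. Lemma 7 with $\varepsilon=-1$ gives the upper bound. ∎

## F Proof of Theorem 6

**Upper bound on the bias.** Fix a direction, drop its index and take $\eta=1$. Let $z_t=(w_t-\zeta-B)^+$.

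If $w_t\ge\zeta$, then $z_{t+1}\le|z_t-b-\omega_t|$. If $w_t<\zeta$, then $z_t=0$ and $z_{t+1}\le|\omega_t|$. In both cases
$$\mathbb E_tz_{t+1}^2\le(z_t-b)^2+\kappa^2.$$
So $h(w)=-((w-\zeta-B)^+)^2/(2b)$ satisfies
$$\mathbb E_th(w_{t+1})\ge h(w_t)+z_t-\frac{b^2+\kappa^2}{2b}\ge h(w_t)+w_t-\Lambda.$$
By Lemma 7, the bias is at most $\Lambda$. In particular $m_i\le\Lambda_i$ for every $i$.

**The population loss.** Let $l_i$ be the point of $[m_i,\Lambda_i]$ nearest to $\bar w_T^i$. The two bias bounds give $\mathbb E|l_i-\bar w_T^i|\le C/\sqrt T$. Since $m_i\le l_i\le\Lambda_i$,
$$G_i(l_i)\ge\big((c_i+1)q_i-1\big)l_i\ge\big((c_i+1)q_i-1\big)m_i.$$
Condition on the trajectory, which is independent of $\delta$, and apply (2) with $w=P\bar w_T$. The loss $\hat L$ is $B_i$-Lipschitz along $u_i$. Replacing each $l_i$ by $\bar w_T^i$ therefore costs at most $Ck/\sqrt T$ in expectation. Passing from $\hat L$ to $L$ by Assumption 1 costs at most $2\xi$. ∎
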